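# A Sublevel Set Proof of Global Convergence for Triple Nonconvex Nonsmooth Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu proposed an inertial reweighted method for low rank tensor recovery by triple nonconvex nonsmooth rank (TNNR) minimization. The main theorem on this method states that, under the Kurdyka–Łojasiewicz (KL) property, the iterates have finite length and converge to a critical point. Its proof estimates subgradients through the tensor singular value decomposition and then calls on an abstract convergence theorem. We give a short proof that needs neither step. A single inequality compares the new iterate with an arbitrary test tensor. Testing at the current iterate gives descent, passing to the limit gives stationarity, and testing in the next sublevel set gives finite length. The only property of singular values that we use is Lipschitz continuity. The argument also allows a nonconcave desingularizing function and a varying inertial coefficient.

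**Index Terms.** Low rank tensor recovery, inertial proximal gradient method, Kurdyka–Łojasiewicz property, sublevel sets.

## I. Introduction

Low rank tensor recovery is often carried out by penalizing the singular values that appear in the tensor singular value decomposition (t-SVD) [2]. Concave penalties shrink large singular values less than the nuclear norm does, and they can be minimized by iterative reweighting [3], [4]. Yu [1] nested three such penalties to obtain the TNNR model, and solved it with two layers of weights and the two extrapolation steps of Wu and Li [5]. The main result, [1, Theorem 3.3], is the convergence of the whole sequence of iterates under the KL property.

The proof in [1] follows the scheme of Attouch, Bolte and Svaiter [6] in its inertial form [5], [7]. One proves sufficient decrease, bounds a subgradient by the recent steps, and applies an abstract theorem. The subgradient bound takes most of the work. It uses a t-SVD formula for subgradients, the inverse of a tensor of weights, and several norm estimates for tensor products.

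More recent frameworks modify this scheme. Lewis and Tian [8] bound the slope instead of a subgradient. Mukkamala, Fadili and Ochs [9] use a Lyapunov function built from a regular model of the objective. Xu, Li and Pong [10] bound approximate subgradients of a weakly convex potential. In each case, one must still estimate a stationarity measure along the iterates.

A more direct argument is known for the exact proximal point method. Bolte, Daniilidis, Ley and Mazet [11, Corollary 4 and Section 3.4], building on Azé and Corvellec [12], showed that the KL inequality controls distances between sublevel sets, and hence the lengths of proximal steps. We adapt their idea to the inertial reweighted iteration, using two-sided model estimates of the kind studied by Drusvyatskiy, Ioffe and Lewis [13]. Our contributions are the following.

1. We extend the descent estimate of [1] to an arbitrary test tensor. This one inequality contains everything we need about the algorithm.
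2. We deduce that each step is at most half the previous step plus a multiple of the distance to the next sublevel set. This proves the full convergence theorem with no subgradient estimate at the iterates and no abstract convergence theorem.
3. We show that the proof covers rank-deficient iterates without special treatment and works under weaker hypotheses.

Section II fixes the notation. Section III states the model, the algorithm and the theorems, and Section IV concludes. The two appendices contain the complete proofs.

## II. Notations and Preliminaries

### A. Notations

Calligraphic letters denote tensors in $\mathbb R^{n_1\times n_2\times n_3}$, with the entrywise inner product and the Frobenius norm $\|\cdot\|$. Pairs of tensors carry the Euclidean product norm. We write $[n]=\{1,\dots,n\}$ and $r=\min\{n_1,n_2\}$.

Let $\bar X^{(k)}$ be the $k$-th frontal slice of the discrete Fourier transform of $\mathcal X$ along the third mode. For $i\in[r]$ and $k\in[n_3]$, let $\sigma_i^k(\mathcal X)$ be the $i$-th largest singular value of $\bar X^{(k)}$.

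### B. Two Standard Inequalities

Complex matrices satisfy Weyl's inequality $|\sigma_i(A)-\sigma_i(B)|\le\|A-B\|_2$ [14, Theorem 3.3.16]. Since $\bar X^{(k)}$ is linear in $\mathcal X$, every $\sigma_i^k$ is globally Lipschitz.

If $\psi$ has an $L$-Lipschitz gradient on a convex set, integration along a segment gives

$$
|\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle|\le \tfrac L2\|x-y\|^2. \tag{1}
$$

### C. Critical Points and the KL Property

Let $G$ be a continuous real function on a Euclidean space, and let $\partial G$ be its limiting subdifferential. A point $z$ is *critical*, or *stationary*, if $0\in\partial G(z)$. We use only the following part of the definition of $\partial G$:

$$
G(y)\ge G(z)+\langle\xi,y-z\rangle+o(\|y-z\|)\ \text{ as } y\to z
\quad\Longrightarrow\quad \xi\in\partial G(z). \tag{2}
$$

**Definition 2.1 (KL property).** The function $G$ has the KL property at $z^\star$ if there are $\eta>0$, a neighborhood $U$ of $z^\star$, and a continuous $\varphi:[0,\eta)\to[0,\infty)$ with the following properties. First, $\varphi(0)=0$, and $\varphi$ has a continuous positive derivative on $(0,\eta)$. Second,

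$$
\varphi'\big(G(z)-G(z^\star)\big)\,\|\xi\|\ge1 \tag{3}
$$

whenever $z\in U$, $0<G(z)-G(z^\star)<\eta$ and $\xi\in\partial G(z)$. We call $G$ a *KL function* if it has this property wherever $\partial G$ is nonempty.

The usual definition [6] also requires $\varphi$ to be concave. We do not need this.

## III. Triple Nonconvex Nonsmooth Rank Minimization

### A. Problem Formulation

Fix $\lambda>0$, a loss function $f:\mathbb R^{n_1\times n_2\times n_3}\to[0,\infty)$, and a penalty $\rho$ of the following type.

**Assumption 3.1.** The function $\rho:[0,\infty)\to[0,\infty)$ is concave and differentiable, and $\rho'$ is positive and $L_g$-Lipschitz on $[0,\infty)$.

Define

$$
h_{ik}(\mathcal X)=\rho\big(\sigma_i^k(\mathcal X)\big),\qquad
g_k(\mathcal X)=\sum_{i=1}^r\rho\big(h_{ik}(\mathcal X)\big),\qquad
R(\mathcal X)=\lambda\sum_{k=1}^{n_3}\rho\big(g_k(\mathcal X)\big).
$$

Since $0<\rho'\le\rho'(0)$, all these functions are globally Lipschitz. The TNNR problem of [1] is

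$$
\min_{\mathcal X}\ F(\mathcal X):=R(\mathcal X)+f(\mathcal X). \tag{4}
$$

### B. The Inertial Reweighted Algorithm

Start from any $\mathcal X^{-1},\mathcal X^0$ and any nonnegative weights $\alpha_k^0,\beta_i^{k,0}$. For $t\ge1$ the weights are

$$
\alpha_k^t=\rho'\big(g_k(\mathcal X^t)\big),\qquad
\beta_i^{k,t}=\rho'\big(h_{ik}(\mathcal X^t)\big).
$$

Put $W_t=\lambda\sum_{k,i}\alpha_k^t\beta_i^{k,t}h_{ik}$. Algorithm 1 of [1] is the iteration

$$
\begin{aligned}
\mathcal Y^t&=\mathcal X^t+\theta_1^t(\mathcal X^t-\mathcal X^{t-1}),\\
\mathcal Z^t&=\mathcal X^t+\theta_2^t(\mathcal X^t-\mathcal X^{t-1}),\\
\mathcal X^{t+1}&\in\operatorname*{argmin}_{\mathcal X}\Big\{W_t(\mathcal X)+\langle\nabla f(\mathcal Z^t),\mathcal X-\mathcal Y^t\rangle+\tfrac{\mu^t}2\|\mathcal X-\mathcal Y^t\|^2\Big\}.
\end{aligned}\tag{5}
$$

For $\mu^t>0$ the function in braces is continuous and coercive, so it has a minimizer. Any minimizer may be chosen.

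### C. Convergence Analysis

The remaining hypotheses are also those of [1].

**Assumption 3.2.** The function $f$ is differentiable, and $\nabla f$ is $L_f$-Lipschitz with $L_f>0$.

**Assumption 3.3.** The function $F$ is coercive. (It is bounded below because $F\ge0$.)

**Assumption 3.4.** The sequence $\{\mu^t\}$ is nonincreasing. For some $\varepsilon\in(0,1)$ and all $t$, we have $\theta_1^t\in[0,(1-\varepsilon)/2)$, $\theta_2^t\in[0,1/2]$ and

$$
\mu^t\theta_1^t\ge\theta_2^tL_f,\qquad
\mu^t(1-\theta_1^t-\theta_1^{t+1}-\varepsilon)\ge(1-\theta_2^t)L_f. \tag{6}
$$

**Remark 3.1.** We have cleared the denominators in the conditions of [1], so that $\theta_1^t=0$ makes sense. Adding the two inequalities in (6) shows that $\mu^t\ge L_f$.

Throughout, we write

$$
d_t=\|\mathcal X^t-\mathcal X^{t-1}\|,\qquad
\delta_t=\mu^t\theta_1^t/2,\qquad
E_t=F(\mathcal X^t)+\delta_td_t^2.
$$

The first theorem is the subsequential result [1, Theorem 3.2].

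**Theorem 3.1.** Under Assumptions 3.1–3.4, every sequence generated by (5) has the following properties.

(i) It is bounded, and so has an accumulation point.

(ii) The values $F(\mathcal X^t)$ converge to a limit $F^\star$.

(iii) Every accumulation point $\mathcal X^\star$ is a critical point of $F$, and $F(\mathcal X^\star)=F^\star$.

The second is the main theorem [1, Theorem 3.3].

**Theorem 3.2.** In addition to Assumptions 3.1–3.4, assume that $\delta_t\equiv\delta$ and that

$$
H(\mathcal X,\mathcal Y)=F(\mathcal X)+\delta\|\mathcal X-\mathcal Y\|^2
$$

is a KL function. Then every sequence generated by (5) satisfies $\sum_{t\ge0}\|\mathcal X^{t+1}-\mathcal X^t\|<\infty$ and converges to a critical point of $F$.

**Remark 3.2.** Appendix B of [1] writes the optimality condition of (5) with the coefficient $\alpha_k^t\beta_i^{k,t}\rho'(\sigma_i^k(\mathcal X^{t+1}))$ at every singular value. This needs repair when a singular value vanishes. For example, take $n_1=n_2=n_3=1$, $\rho(x)=x$, $f(x)=x^2/2$ and zero iterates. The condition then reads $\pm\lambda=0$. Our proof uses no such formula.

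## IV. Conclusion

The convergence theory of the TNNR algorithm follows from one comparison of function values and an elementary bound on the distance to a sublevel set. The tensor structure enters only through the Lipschitz continuity of the nonnegative functions $\sigma_i^k$. Assumption 3.1 excludes the penalty $x^{2/3}$ used in the experiments of [1], so that penalty is covered neither by the theorems of [1] nor by ours.

## Appendix A. Proof of Theorem 3.1

We begin with the comparison inequality. Its special case $\mathcal X=\mathcal X^t$ is the descent estimate of [1], and we use the conditions (6) as they are used there.

**Lemma A.1.** Let Assumptions 3.1–3.4 hold, and put $c=\varepsilon L_f/2$. There is $M\ge c$ such that, for all $t\ge1$ and all $\mathcal X$,

$$
E_{t+1}+c\,d_{t+1}^2\le F(\mathcal X)+\delta_td_t^2+M\|\mathcal X-\mathcal X^t\|\big(\|\mathcal X-\mathcal X^t\|+d_t\big). \tag{7}
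$$

**Proof.** Let $D(x,y)=\rho(y)+\rho'(y)(x-y)-\rho(x)$. Concavity and (1) give $0\le D(x,y)\le L_g(x-y)^2/2$. By the definition of the weights,

$$
\begin{aligned}
&R(\mathcal X^t)+W_t(\mathcal X)-W_t(\mathcal X^t)-R(\mathcal X)\\
&\qquad=\lambda\sum_k\Big[D\big(g_k(\mathcal X),g_k(\mathcal X^t)\big)+\alpha_k^t\sum_iD\big(h_{ik}(\mathcal X),h_{ik}(\mathcal X^t)\big)\Big].
\end{aligned}
$$

The functions $g_k$ and $h_{ik}$ are Lipschitz, and $0<\alpha_k^t\le\rho'(0)$. Hence this quantity lies between $0$ and $K\|\mathcal X-\mathcal X^t\|^2$, with $K\ge0$ independent of $t$ and $\mathcal X$. Applying (1) to $f$, we see that the model

$$
m_t(\mathcal X)=R(\mathcal X^t)+W_t(\mathcal X)-W_t(\mathcal X^t)+f(\mathcal Z^t)+\langle\nabla f(\mathcal Z^t),\mathcal X-\mathcal Z^t\rangle
$$

satisfies

$$
-\tfrac{L_f}2\|\mathcal X-\mathcal Z^t\|^2\le m_t(\mathcal X)-F(\mathcal X)\le\tfrac{L_f}2\|\mathcal X-\mathcal Z^t\|^2+K\|\mathcal X-\mathcal X^t\|^2. \tag{8}
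$$

Abbreviate $(a,b,\mu,L)=(\theta_1^t,\theta_2^t,\mu^t,L_f)$, and set

$$
u=\mathcal X^{t+1}-\mathcal X^t,\qquad v=\mathcal X^t-\mathcal X^{t-1},\qquad w=\mathcal X-\mathcal X^t.
$$

By (5), $\mathcal X^{t+1}$ minimizes $m_t+\frac\mu2\|\cdot-\mathcal Y^t\|^2$. Use the lower bound in (8) at $\mathcal X^{t+1}$ and the upper bound at $\mathcal X$ to obtain

$$
\begin{aligned}
2F(\mathcal X^{t+1})-2F(\mathcal X)
&\le L\|u-bv\|^2-\mu\|u-av\|^2\\
&\quad+L\|w-bv\|^2+\mu\|w-av\|^2+2K\|w\|^2\\
&=(L-\mu)\|u\|^2+2(\mu a-Lb)\langle u,v\rangle+2Lb^2\|v\|^2\\
&\quad+(\mu+L+2K)\|w\|^2-2(\mu a+Lb)\langle w,v\rangle.
\end{aligned}
$$

Put $M=\mu^0+K\ge c$. Since $a,b\le\frac12$ and $L\le\mu\le\mu^0$, the two terms in the last line total at most $2M\|w\|(\|w\|+\|v\|)$.

Since $\mu a-Lb\ge0$, we may bound $2\langle u,v\rangle$ by $\|u\|^2+\|v\|^2$ in the other three terms. By Assumption 3.4, the resulting coefficients of $\|u\|^2$ and $\|v\|^2$ satisfy, respectively,

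$$
\begin{aligned}
L(1-b)-\mu(1-a)&\le-\mu(\theta_1^{t+1}+\varepsilon)\le-2\delta_{t+1}-2c,\\
\mu a-Lb(1-2b)&\le2\delta_t.
\end{aligned}
$$

Dividing by two gives (7). ∎

**Proof of Theorem 3.1.** Taking $\mathcal X=\mathcal X^t$ in (7) gives $E_{t+1}+c\,d_{t+1}^2\le E_t$ for $t\ge1$. Since $E_t\ge0$, there is a number $F^\star$ with

$$
E_t\downarrow F^\star,\qquad d_t\to0. \tag{9}
$$

Coercivity and $F(\mathcal X^t)\le E_1$ give (i). Since $\delta_t\le\mu^0$, (9) gives (ii).

If $\mathcal X^{t_j}\to\mathcal X^\star$, then $F(\mathcal X^\star)=F^\star$ by continuity. Letting $t=t_j\to\infty$ in (7) yields

$$
F(\mathcal X^\star)\le F(\mathcal X)+M\|\mathcal X-\mathcal X^\star\|^2\quad\text{for all }\mathcal X. \tag{10}
$$

By (2), $0\in\partial F(\mathcal X^\star)$. This proves (iii). ∎

## Appendix B. Proof of Theorem 3.2

We need a local form of the sublevel set estimate of [11], [12]. The constant does not matter here, so a quadratic penalty gives a direct proof.

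**Lemma B.1.** Let $G$ be continuous and have the KL property at $z^\star$ with function $\varphi$, and let $G(z^\star)=0$. Then $z^\star$ has a neighborhood $V$ with the following property. Whenever $z\in V$ and $0\le\ell\le G(z)$, there is a point $p$ with

$$
G(p)\le\ell,\qquad \|p-z\|\le3\big(\varphi(G(z))-\varphi(\ell)\big).
$$

**Proof.** Choose a closed ball $B\subseteq U$, with center $z^\star$ and radius $\gamma>0$, on which $G<\eta$. By continuity,

$$
V=\big\{z\in B:\ \|z-z^\star\|+3\varphi(\max\{G(z),0\})<\gamma\big\}
$$

is a neighborhood of $z^\star$. Given $z$ and $\ell$, put $\Lambda=\varphi(G(z))-\varphi(\ell)$. If $\Lambda=0$, take $p=z$. Otherwise let $q(y)=\|y-z\|^2/(9\Lambda)$, and let $p$ minimize

$$
\varphi(\max\{G(y),\ell\})+q(y)\quad\text{over }y\in B.
$$

Comparison with $y=z$ gives $q(p)\le\Lambda$, that is, $\|p-z\|\le3\Lambda$. In particular, $p$ lies in the interior of $B$.

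Suppose that $G(p)>\ell$. Then $p$ is a local minimizer of $\varphi\circ G+q$. For $y$ near $p$, the mean value theorem gives

$$
\varphi'(\zeta_y)\big(G(y)-G(p)\big)\ge q(p)-q(y),
$$

where $\zeta_y\to G(p)$ as $y\to p$. Thus $-\nabla q(p)/\varphi'(G(p))\in\partial G(p)$ by (2). Now (3) gives

$$
1\le\|\nabla q(p)\|=\frac{2\|p-z\|}{9\Lambda}\le\frac23,
$$

a contradiction. Hence $G(p)\le\ell$. ∎

**Proof of Theorem 3.2.** Fix an accumulation point $\mathcal X^\star$, and put $z^\star=(\mathcal X^\star,\mathcal X^\star)$. By (10) and (2) we have $0\in\partial H(z^\star)$, so $G=H-F^\star$ has the KL property at $z^\star$. Take $\varphi$ and $V$ as in Lemma B.1.

Let $z^t=(\mathcal X^t,\mathcal X^{t-1})$, so that $H(z^t)=E_t$. By (9), the numbers $\varphi_t=\varphi(E_t-F^\star)$ are defined for all large $t$ and decrease to zero. We consider only such $t$.

*One step.* Suppose that $z^t\in V$, and put $s=3(\varphi_t-\varphi_{t+1})$. Lemma B.1 with $\ell=E_{t+1}-F^\star$ gives a pair $(\mathcal P,\mathcal P')$ within distance $s$ of $z^t$ such that $H(\mathcal P,\mathcal P')\le E_{t+1}$. Since $\|\mathcal P-\mathcal P'\|\ge d_t-2s$,

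$$
\|\mathcal P-\mathcal P'\|^2\ge2d_t\|\mathcal P-\mathcal P'\|-d_t^2\ge d_t^2-4sd_t.
$$

Therefore $F(\mathcal P)+\delta d_t^2\le E_{t+1}+4\delta sd_t$. Now take $\mathcal X=\mathcal P$ in (7). The term $E_{t+1}$ cancels, and with $N=(M+4\delta)/c\ge1$ we obtain

$$
d_{t+1}^2\le Ns(s+d_t)\le\big(Ns+\tfrac12d_t\big)^2.
$$

Thus $2d_{t+1}\le d_t+2Ns$. In terms of $\Gamma_t=d_t+6N\varphi_t$, this says that

$$
d_{t+1}\le\Gamma_t-\Gamma_{t+1}\quad\text{whenever }z^t\in V. \tag{11}
$$

*Summation.* We finish by the usual telescoping argument [6], [8]. Choose $\tau>0$ so that $V$ contains every pair whose two entries are within $\tau$ of $\mathcal X^\star$. Since $\Gamma_t\to0$ and $\mathcal X^\star$ is an accumulation point, the inequality

$$
\|\mathcal X^t-\mathcal X^\star\|+\Gamma_t<\tau \tag{12}
$$

holds for some large $t=T$. If (12) holds at $t$, then $z^t\in V$ because $d_t\le\Gamma_t$. By (11) and the triangle inequality, (12) then holds at $t+1$. Hence (11) holds for all $t\ge T$, and

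$$
\sum_{t\ge T}d_{t+1}\le\Gamma_T<\infty.
$$

The sequence therefore converges. Its limit is $\mathcal X^\star$, which is critical by Theorem 3.1. ∎

**Remark B.1.** The KL property was used only at the point $z^\star$. Moreover, if $H$ has this property for some $\delta>0$, the hypothesis $\delta_t\equiv\delta$ can be dropped. Put

$$
\kappa_t=\sqrt{\delta_t/\delta},\qquad
\kappa=\max\{1,\sup_t\kappa_t\}<\infty,\qquad
z^t=\big(\mathcal X^t,\ \mathcal X^t-\kappa_t(\mathcal X^t-\mathcal X^{t-1})\big).
$$

Then $H(z^t)=E_t$ still holds, and $\|\mathcal P-\mathcal P'\|^2\ge\kappa_t^2d_t^2-4\kappa sd_t$. The same proof applies with $N=(M+4\kappa\delta)/c$ and with $\tau/\kappa$ in place of $\tau$ in (12).

## References

[1] Q. Yu, "Efficient recovery of low rank tensor via triple nonconvex nonsmooth rank minimization," arXiv:2205.05811, 2022.

[2] M. E. Kilmer and C. D. Martin, "Factorization strategies for third-order tensors," *Linear Algebra Appl.*, vol. 435, 2011.

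[3] C. Lu, J. Tang, S. Yan, and Z. Lin, "Generalized nonconvex nonsmooth low-rank minimization," in *Proc. IEEE CVPR*, 2014, pp. 4130–4137.

[4] H. Zhang, C. Gong, J. Qian, B. Zhang, C. Xu, and J. Yang, "Efficient recovery of low-rank matrix via double nonconvex nonsmooth rank minimization," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 30, 2019.

[5] Z. Wu and M. Li, "General inertial proximal gradient method for a class of nonconvex nonsmooth optimization problems," *Comput. Optim. Appl.*, vol. 73, 2019.

[6] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods," *Math. Program.*, vol. 137, 2013.

[7] P. Ochs, Y. Chen, T. Brox, and T. Pock, "iPiano: Inertial proximal algorithm for nonconvex optimization," *SIAM J. Imaging Sci.*, vol. 7, 2014.

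[8] A. S. Lewis and T. Tian, "The complexity of first-order optimization methods from a metric perspective," arXiv:2305.03208, 2023.

[9] M. C. Mukkamala, J. Fadili, and P. Ochs, "Global convergence of model function based Bregman proximal minimization algorithms," arXiv:2012.13161, 2020.

[10] J. Xu, G. Li, and T. K. Pong, "Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods," arXiv:2610.26263, 2026.

[11] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, "Characterizations of Łojasiewicz inequalities and applications," arXiv:0802.0826, 2008.

[12] D. Azé and J.-N. Corvellec, "Characterizations of error bounds for lower semicontinuous functions on metric spaces," *ESAIM Control Optim. Calc. Var.*, vol. 10, 2004.

[13] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria," arXiv:1610.03446, 2016.

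[14] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.
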